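# A 2.85-Approximation Algorithm for the Knapsack Median Problem in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic 2.85-approximation algorithm for the knapsack median problem in general metric spaces. The algorithm never exceeds the budget and uses no general linear programming solver. When the input numbers are polynomially bounded integers, its running time is the number of client-facility pairs times a polylogarithmic factor. For $n$ points, this is optimal up to that factor. Kumar obtained the first constant ratio for the problem. The best ratio we know of in the literature is $6.387+\varepsilon$, due to Gupta, Moseley and Zhou, whose algorithm enumerates constant-size subsets of the input. We show that this enumeration can be avoided, because the few expensive decisions of an optimal solution have substitutes which are easy to find.

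## 1 Problem Definition

In the `Knapsack Median Problem`, a set $\mathcal D$ of clients and a set $\mathcal F$ of facilities lie in a metric space with distance $c$. Client $j$ has demand $d_j$, facility $i$ has opening cost $f_i$, and there is a budget $B$. We seek $S\subseteq\mathcal F$ with $\sum_{i\in S}f_i\le B$ which minimizes $\sum_j d_j\,c(j,S)$. Unit opening costs give the $k$-median problem.

Kumar [Kum12] proved that a constant ratio, namely 2706, can be achieved in polynomial time. Later work brought it down to $6.387+\varepsilon$ [GMZ21]. We improve both the ratio and the running time.

**Theorem 1.1.** *Suppose that all input numbers are non-negative integers and that any distance can be looked up in constant time. Let $N\ge2$ bound $|\mathcal F|$, $|\mathcal D|$, the demands and the distances. There is a deterministic 2.85-approximation algorithm for the* `Knapsack Median Problem` *which uses*
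$$O\big(|\mathcal F|\,|\mathcal D|\cdot(\log N)^{C}\cdot\log(B+2)\big)$$
*arithmetic operations, where $C$ is an absolute constant.*

The constant $C$ given by our proof is enormous, so the result is purely asymptotic. The leading term, however, is necessary for $n$ points. Let every point be both a unit-demand client and a unit-cost facility, and let $B=n-1$. Put one random pair at distance 1 and all other pairs at distance 3. A solution of ratio below 3 must omit a point of the special pair. An algorithm making $o(n^2)$ lookups sees this pair with probability $o(1)$, and omits one of its points without seeing it with probability $O(1/n)$.

The obstacle to a fast algorithm is that a single decision can account for a large part of both the budget and the connection cost. For instance, an optimal solution may leave one dense group of clients without a nearby facility, and use the savings to buy one expensive facility elsewhere. A linear program can mix such decisions fractionally, and the known algorithms with small ratios therefore guess them. Each guess has polynomially many outcomes. We make a constant number of guesses with only logarithmically many outcomes each. They do not identify the decisions of the optimal solution, but they let us find other decisions which are nearly as useful and no more expensive.

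### 1.1 Related Work

Krishnaswamy et al. [KKN+11] gave a constant ratio while exceeding the budget by the cost of one facility, and Kumar [Kum12] removed the violation. Charikar and Li [CL12] improved the ratio to 34, and Swamy [Swa14] to 32. Using enumeration to sparsify the instance, Byrka et al. [BPR+15] obtained 17.46, Krishnaswamy, Li and Sandeep [KLS18] obtained $7.081+\varepsilon$, and Gupta, Moseley and Zhou [GMZ21] obtained $6.387+\varepsilon$. All of these algorithms solve linear programs. Harris et al. [HPST17] achieve $1+\sqrt3+\varepsilon$, but exceed the budget by the cost of $O(1/\varepsilon)$ facilities.

For $k$-median, Li and Svensson [LS16] obtained $1+\sqrt3+\varepsilon$. The ratio $2+\varepsilon$ is known from [CGL+25, BGH+26], and a recent manuscript [Ope26] gives $1+2/e+\varepsilon$. These theorems concern unit opening costs and polynomial running time. Approximation below $1+2/e$ is NP-hard already for $k$-median (see [JMS02, Ope26]), and Theorem 1.1 does not reach this threshold. Mettu and Plaxton [MP04] proved an $\Omega(nk)$ time lower bound for $k$-median; the example above is a simple version of it.

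### 1.2 Our Techniques

We first treat instances in which all facilities are cheap and a little of the budget is spare. Here we use a fast variant of the greedy algorithm of Jain, Mahdian and Saberi [JMS02]. We combine two of its solutions by the star rounding of Li and Svensson [LS16], which builds on [JV01] and was adapted to opening costs in [HPST17]. We need a finer guarantee than the usual one: clients served by previously opened facilities should lose only a factor of about 1.18.

For a general instance, we modify an optimal solution to create the spare budget. Afterwards, all but a constant number of its expensive facilities sit alone in balls which the algorithm can compute. We call the centers of these balls *anchors*, and choose their facilities by dynamic programming. The radii come from the bounds $U_j$ of [Kum12], and the analysis adapts the dense balls of [LS16].

Each remaining expensive facility gets a substitute. As in Cohen-Addad et al. [CGK+19], we guess a nearby client and a radius, and then optimize a submodular function. As in Ene and Nguyen [EN19], we take the cheapest candidate which attains a guessed marginal value. Two further ideas keep the search small.

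- The nearby client comes from a list of only $O(\log N)$ clients. In total, the clients which this list overlooks are very close to anchors or cheap facilities, and can be handled without locating the expensive facility.
- An optimal solution may leave a few anchors empty, and we cannot afford to guess which. We choose each substitute jointly with a set of anchors to leave empty, and prove an exact exchange inequality for the budget.

Section 2 fixes notation, and Section 3 treats cheap facilities. In Section 4.1 we modify the optimal solution. In Section 4.2 we give the algorithm and prove Theorem 1.1.

## 2 Preliminaries

We write $f(S)=\sum_{i\in S}f_i$ and $x^+=\max(x,0)$. A function $\pi$ is *Lipschitz* if $|\pi(p)-\pi(p')|\le c(p,p')$. We assume that demands are positive and that some facility fits in the budget. To avoid empty sets, we add a facility of opening cost zero at distance $4N^3$ from all other points. No 2.85-approximate solution assigns a client to it, and $\log N$ changes only by a constant factor.

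We use the constants
$$\phi=\frac1{0.848},\qquad \kappa=1+\frac1{2\phi}=1.424,\qquad \sigma=\frac{2\kappa}{\phi}=2.415104>1+\sqrt2 .$$
Note that $1<\phi<\kappa$. A small absolute constant $\varepsilon>0$ is fixed at the end. Constants hidden in running times and in numbers of guesses may depend on $\varepsilon$. All other hidden constants are independent of it.

To *guess* a quantity is to try all its possible values. We analyze the branch in which all guesses are right. Any other branch is abandoned once it violates a size bound proved for the right one. We return the best feasible solution found.

Let $\mathtt{OPT}$ be the optimal value. We guess the smallest $T\in\{1,2,4,\dots\}$ with $T\ge\mathtt{OPT}$. Define
$$M(p,r)=\sum_{j\in\mathcal D}d_j\,(r-c(p,j))^+ .$$
Following [Kum12], let $U(p)$ be the radius with $M(p,U(p))=3T$. The function $U$ is Lipschitz, because $M(p',r+c(p,p'))\ge M(p,r)$. Put
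$$\mathtt{cap}(p)=\min_{i\in\mathcal F}\big(U(i)+c(i,p)\big).$$
This function is also Lipschitz, and $\mathtt{cap}(p)\ge U(p)$.

**Fact 2.1.** *(a) For any facility $i$ and set $J$ of clients, $\sum_{j\in J}d_j\,\mathtt{cap}(j)\le3T+2\sum_{j\in J}d_jc(i,j)$.*

*(b) If $\sum_jd_j\min(c(j,S),\mathtt{cap}(j))<3T$, then this sum equals the connection cost of $S$.*

*Proof:* Part (a) follows from $\mathtt{cap}(j)\le(U(i)-c(i,j))^++2c(i,j)$. For (b), suppose $c(k,S)>\mathtt{cap}(k)\ge U(k)$ for some client $k$. Then $\min(c(j,S),\mathtt{cap}(j))\ge(U(k)-c(k,j))^+$ for every $j$, so the sum is at least $3T$. ∎

## 3 Instances with cheap facilities

In this section we are given a set $\mathcal D'\subseteq\mathcal D$, a budget $B'$, and a set $L\subseteq\mathcal F$ of facilities of opening cost at most $W$, which includes the added free facility. We are also given a non-negative Lipschitz *penalty* $\pi$ on $\mathcal D'$, bounded by a polynomial in $N$. Sums over clients range over $\mathcal D'$. For $S\subseteq L$, let
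$$\mathtt{cost}_\pi(S)=\sum_jd_j\min(c(j,S),\pi(j)).$$

**Theorem 3.1.** *There is a positive integer $K=O(\varepsilon^{-2})$ and an algorithm running in time $O(|\mathcal F||\mathcal D|\log^3N)$ with the following guarantee. Suppose $P,P'\subseteq L$ are sets, unknown to the algorithm, with $f(P)+KW(|P'|+1)\le B'$. Then the algorithm returns $S\subseteq L$ with $f(S)\le B'$ and*
$$\mathtt{cost}_\pi(S)\le(1+O(\varepsilon))\sum_jd_j\min\big(2\kappa\,c(j,P),\ \kappa\,c(j,P'),\ \phi\,\pi(j)\big)+O(\varepsilon).$$

If $W=0$ we return $L$, and if $\mathcal D'$ is empty we return nothing. So assume that neither holds. Let $q=(\phi/\kappa)\pi$, which is Lipschitz.

### 3.1 A greedy algorithm

Fix a multiplier $\lambda\ge0$. Time $t$ increases from 0. Initially $S=\emptyset$ and all clients are *active*. Each client has a value $v_j$, which equals $t$ while it is active. Client $j$ *offers* $d_j(v_j-(1+\varepsilon)c(i,j))^+$ to facility $i\in L$. There are two kinds of events, processed one at a time, with priority given to the first.

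- When $\min(q(j),c(j,S))\le t$ for an active client $j$, it *freezes*. We record $\alpha_j=t$ and set $v_j=\min(q(j),c(j,S))$.
- When the offers to an unopened facility $i$ reach $\lambda f_i$, we add $i$ to $S$. Every client with a positive offer to $i$ freezes if it is still active, and its value becomes $c(i,j)$.

When all clients are frozen and no event remains, we keep one nearest open facility for each client and discard the rest. The output is non-empty and has at most $|\mathcal D|$ facilities.

The factor $1+\varepsilon$ makes the procedure fast. Each change in a frozen value divides it by more than $1+\varepsilon$ and leaves an integer, so a client has $O(\log N)$ such changes. A freeze or a change updates $|\mathcal F|$ offers. Apart from these updates, each client-facility pair changes slope at most once, and each opening requires one scan of the clients. With a priority queue of event times, the total time is $O(|\mathcal F||\mathcal D|\log^2N)$.

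**Lemma 3.1.** *There is $K_1=O(\varepsilon^{-2})$ such that, for all $P,P'\subseteq L$, the output $S$ satisfies*
$$\mathtt{cost}_q(S)+\lambda f(S)\le\lambda\big(f(P)+K_1f(P')\big)+(1+3\varepsilon)\sum_jd_j\min\big(2c(j,P),c(j,P'),q(j)\big).$$

*Proof:* A frozen client always has $v_j\ge\min(q(j),c(j,S))$. Opening $i$ decreases $\sum_jd_jv_j$ by at least $\lambda f_i$. Hence
$$\mathtt{cost}_q(S)+\lambda f(S)\le\sum_jd_j\alpha_j.\tag{3.1}$$
The freezing rule gives $\alpha_j\le q(j)$ and $\alpha_k\le\alpha_j+c(j,k)$.

Fix $i\in L$ and write $c_j=c(i,j)$. The offers to $i$ never exceed $\lambda f_i$: they increase only continuously, and they vanish once $i$ is open. Consider a time $t$ just before $\alpha_k$. Since $k$ is active, $\min(q(k),c(k,S))>t$, so every frozen $j$ has $v_j\ge t-c_j-c_k$. Letting $t$ tend to $\alpha_k$, we get
$$\sum_{j:\alpha_j\ge\alpha_k}d_j\big(\alpha_k-(1+\varepsilon)c_j\big)^++\sum_{j:\alpha_j<\alpha_k}d_j\big(\alpha_k-c_j-c_k-(1+\varepsilon)c_j\big)^+\le\lambda f_i.\tag{3.2}$$
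This also holds trivially if $\alpha_k=0$.

Let $J$ be a non-empty set of clients, of total demand $D$. For each $k\in J$, keep only the terms of (3.2) with $j\in J$, drop the positive parts, and multiply by $d_k/D$. Add these inequalities. Since the sum of $d_jd_k(c_j+c_k)$ over unordered pairs in $J$ is at most $D\sum_{j\in J}d_jc_j$, we obtain
$$\sum_{j\in J}d_j\alpha_j\le\lambda f_i+(2+\varepsilon)\sum_{j\in J}d_jc_j.\tag{3.3}$$

Next consider the clients with $\alpha_j>(1+3\varepsilon)c_j$. Any two of them satisfy $\alpha_k\le\alpha_j+c_j+c_k\le2\alpha_j+\alpha_k/(1+3\varepsilon)$, and so $\alpha_k\le\alpha_j/\varepsilon$. They therefore fall into $O(\varepsilon^{-2})$ classes, within each of which the $\alpha$-values differ by a factor of at most $1+\varepsilon$. If $k$ has the least value in the class of $j$, then $\alpha_j-(1+3\varepsilon)c_j\le(1+\varepsilon)(\alpha_k-(1+\varepsilon)c_j)$. Applying (3.2) once for each class gives
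$$\sum_jd_j\big(\alpha_j-(1+3\varepsilon)c_j\big)^+\le K_1\lambda f_i.\tag{3.4}$$

Finally, partition the clients according to the term which attains the minimum in the statement. Apply (3.3) to each facility of $P$, (3.4) to each facility of $P'$, and $\alpha_j\le q(j)$ to the remaining clients. The lemma follows from (3.1). ∎

### 3.2 Combining two solutions

Let $S_1,S_2$ be two outputs of the greedy algorithm, and let $a,b\ge0$ with $a+b=1$. Write $e_k(j)=c(j,S_k)$, and call $j$ *near* $S_k$ if $e_k(j)<q(j)$. Let $\bar e_k(j)$ be $e_k(j)$ if $j$ is near $S_k$, and $\pi(j)$ otherwise. Define
$$E_k=\sum_jd_j\bar e_k(j),\qquad R_k=\sum_{j\text{ near both}}d_je_k(j),\qquad E=aE_1+bE_2 .$$
Comparing client by client, we have
$$R_k\le E_k,\qquad\mathtt{cost}_\pi(S_k)\le E_k,\qquad\phi E_k+(\kappa-\phi)R_k\le\kappa\,\mathtt{cost}_q(S_k).\tag{3.5}$$

**Lemma 3.2.** *If $a\le0.8$, we can find in time $O(|\mathcal F||\mathcal D|\log N)$ a set $S\subseteq L$ with*
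$$f(S)\le af(S_1)+bf(S_2)+K_2W,\qquad\mathtt{cost}_\pi(S)\le(1+12\varepsilon)(E+2abR_2),$$
*where $K_2=O(\varepsilon^{-2})$.*

*Proof:* Treat $S_1$ and $S_2$ as disjoint, and call their members *hubs* and *leaves* respectively. Attach each leaf to its nearest hub. Split the leaves of each hub into *full* groups, of opening cost between $W/\varepsilon$ and $W/\varepsilon+W$, and one *last* group, possibly empty, of smaller cost.

Each group $g$ has a variable $x_g$. The value 1 opens its hub, and the value 0 opens its leaves. The opening cost is at most
$$A(x)=\sum_g\big(x_gf_{\mathtt{hub}(g)}+(1-x_g)f(g)\big).$$

For a client $j$, let $g$ be the last group of its nearest hub, and let $g'$ be the group containing its nearest leaf. For integral $x$, the cost per unit demand of $j$ is at most

- $x_g\bar e_1(j)+(1-x_g)\bar e_2(j)$, if $j$ is not near $S_2$;
- $x_{g'}\bar e_1(j)+(1-x_{g'})\bar e_2(j)$, if $j$ is near $S_2$ only;
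- $x_{g'}e_1(j)+(1-x_{g'})e_2(j)+2e_2(j)\,x_{g'}(1-x_g)$, if $j$ is near both.

The third bound holds because the hub of $g'$ is within $e_1(j)+2e_2(j)$ of $j$. We omit its last term if $g=g'$. Summing with the demands gives a multilinear polynomial, whose product terms have total coefficient at most $2R_2$.

Start with $x_g=a$ for last groups and $x_g=(1+2\varepsilon)a$ for full groups. A full group contributes at most $bf(g)+(1+2\varepsilon)aW-2aW\le bf(g)$ to $A(x)$. Hence $A(x)\le af(S_1)+bf(S_2)$. The value of the polynomial is at most $(1+2\varepsilon)(E+2abR_2)$.

Color the groups one at a time with $\lceil1/\varepsilon\rceil$ colors, always choosing the color which creates monochromatic product terms of least total coefficient. These terms end up with total coefficient at most $2\varepsilon R_2\le10\varepsilon E$, since $b\ge0.2$. Replace each of them by its coefficient. The polynomial remains an upper bound, and is now linear in the variables of any one color.

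For each color in turn, minimize the polynomial over these variables in $[0,1]$, subject to not increasing $A(x)$. This is a fractional knapsack problem, so sorting finds an optimum with at most one fractional variable.

Finally, for each fractional group, open both its hub and its leaves. This adds $O(W/\varepsilon^2)$ to the opening cost. The resulting set contains every outcome of independently rounding $x$, so its cost is at most the value of the polynomial. ∎

*Proof of Theorem 3.1:* Take $K\ge\max(K_1,K_2+1)$ and put $B''=B'-K_2W$. Then $B''\ge W$ and $B''\ge f(P)+K_1f(P')$.

At $\lambda=0$ every client gets a nearest facility of $L$. If this solution has opening cost at most $B''$, return it. At $\lambda=(1+\sum_jd_jq(j))/W$, inequality (3.1) gives $f(S)\le W\le B''$. So $O(\log N)$ bisection steps produce multipliers $\lambda_2<\lambda_1\le\lambda_2+\varepsilon/(|\mathcal F|W)$ whose outputs satisfy $f(S_1)\le B''<f(S_2)$.

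Choose $a,b$ with $af(S_1)+bf(S_2)=B''$. Let $V$ denote the last term in Lemma 3.1. That lemma gives $\mathtt{cost}_q(S_k)\le V+\lambda_k(B''-f(S_k))$. Hence
$$a\,\mathtt{cost}_q(S_1)+b\,\mathtt{cost}_q(S_2)\le V+(\lambda_1-\lambda_2)\,b\,(f(S_2)-B'')\le V+\varepsilon .$$
By (3.5), it suffices to find a set of opening cost at most $B'$ whose $\mathtt{cost}_\pi$ is at most $(1+12\varepsilon)\Theta$, where
$$\Theta=\phi E+(\kappa-\phi)(aR_1+bR_2)\ \ge\ E+(\kappa-1)(aR_1+bR_2).$$
We return the best of $S_1$ and the sets given by Lemma 3.2, applied with $S_1$ and $S_2$ in each order which it permits.

If $a<0.2$, then $2a\le\kappa-1$ and so $E+2abR_2\le\Theta$. The case $b<0.2$ is symmetric.

Otherwise both orders are permitted. Put $R=\min(R_1,R_2)$. It is enough to show that $E_1>\Theta$ implies $E+2abR\le\Theta$. Let $\Delta=E_1-R\ge0$. Then $E\ge R+a\Delta$ and $\Theta\ge\kappa R+\phi a\Delta$, so $E_1>\Theta$ gives
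$$(1-\phi a)\Delta>(\kappa-1)R .$$
In particular $1-\phi a>0$. Since $\kappa-1=1/(2\phi)\ge2a(1-\phi a)$, we get $\Delta>2aR$. Therefore
$$\Theta-E\ge(\kappa-1)R+(\phi-1)a\Delta\ge2a(1-\phi a)R+2(\phi-1)a^2R=2abR.\qquad∎$$

## 4 Handling the expensive facilities

Fix an optimal solution $O$ and an assignment of clients to nearest facilities of $O$. We may assume that each $o\in O$ serves a positive total demand $D_o$. We first modify $O$ so that it has spare budget and a simple structure. We then show how the algorithm imitates the modified solution.

### 4.1 Modifying the optimal solution

**(i) Choosing a scale :** Given $\tau>0$, define the radius $u_i>0$ of a facility $i$ by $M(i,u_i/20)=\tau$. Let $\gamma=\varepsilon/(32K)$.

**Lemma 4.1.** *There is a value $\tau=2^{-k}\gamma T$, with $k$ an integer in $[0,4/\gamma]$, and a set $G\subseteq O$ with $|G|\le\gamma T/\tau$, such that*

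*(a) $D_ou_o\le40\tau$ for every $o\in O\setminus G$, and*

*(b) every facility $i$ with $c(i,O)>u_i$ has $c(i,G)\le1.25\,c(i,O)$.*

*Proof:* For a facility $i$, let $z_i=M(i,c(i,O)/20)$, and let its *ball* be the set of clients within $c(i,O)/20$ of $i$. Scan the facilities with $z_i>0$ in decreasing order of $z_i$. Keep $i$ if its ball is disjoint from the balls kept so far. The clients in the ball of $i$ pay at least $z_i$ in $O$, so the kept values sum to at most $\mathtt{OPT}$.

Credit each kept $z_i$ to a facility of $O$ nearest to $i$. The *score* of $o\in O$ is its total credit plus the connection cost of its clients. The scores sum to at most $2T$. Let $G(\tau)$ be the set of facilities of score more than $\tau$. The candidate values of $\tau$ form a geometric sequence, so $\sum_\tau\tau|G(\tau)|\le4T$. There are more than $4/\gamma$ candidates, and hence one has $\tau|G(\tau)|\le\gamma T$. Take $G=G(\tau)$.

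If $o\notin G$, its clients pay at most $\tau$. Thus $\tau=M(o,u_o/20)\ge D_ou_o/20-\tau$, which is (a).

If $c(i,O)>u_i$, then $z_i>\tau$. So the ball of $i$ meets the ball of a kept facility $i'$ with $z_{i'}>\tau$, and $c(i',G)=c(i',O)$. Now $20\,c(i,i')\le c(i,O)+c(i',O)\le2c(i,O)+c(i,i')$. Hence $c(i,G)\le c(i,O)+2c(i,i')\le\frac{23}{19}c(i,O)$, which gives (b). ∎

The algorithm guesses $\tau$. Put
$$H=T/\tau,\qquad\delta=\varepsilon/H^2,\qquad h=16K(|G|+1).$$
Then $H$ is bounded in terms of $\varepsilon$ alone, $|G|\le H$, and $h\tau\le\varepsilon T$.

**(ii) Selecting sites :** The algorithm scans the facilities in increasing order of radius. It declares $s$ a *site* if $c(s,s')>14u_s$ for all earlier sites $s'$. The balls of radius $7u_s$ around the sites are disjoint. Each contains a client, so there are at most $|\mathcal D|$ sites. Every facility $i$ has a site $s$ with
$$u_s\le u_i\quad\text{and}\quad c(i,s)\le14u_i.\tag{4.1}$$
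Let $m_s$ be the least opening cost of a facility within $7u_s$ of $s$.

A site $s$ is *hit* if $c(s,O)\le u_s$, and *missed* otherwise. The *owner* $o(s)$ of a hit site is a facility of $O$ nearest to it. The clients within $u_s/20$ of a missed site pay at least $\tau$ in $O$, so at most $H$ sites are missed.

**(iii) Freeing part of the budget :** For $x\ge0$, let $\mathcal R(x)$ consist of those $o\in O\setminus G$ for which either

- $o$ is not an owner and $f_o>x$, or
- $o=o(s)$, $m_s\le x$ and $f_o>2x$.

Let $\omega$ be the largest number in $\{\frac12,1,2,4,\dots\}$ with $|\mathcal R(\omega/2)|\ge h$, or $0$ if there is none. In both cases $|\mathcal R(\omega)|<h$; in the second we use $\mathcal R(0)=\mathcal R(1/4)$. The algorithm guesses $\omega$ among $O(\log(B+2))$ values. It sets $W=2\omega$ and $L=\{i:f_i\le W\}$.

We form $O'$ from $O$ by removing all of $\mathcal R(\omega)$ and, if $\omega>0$, some $h$ members of $\mathcal R(\omega/2)$. For each removed owner $o(s)$, we then add a facility of opening cost $m_s$ within $7u_s$ of $s$. From now on, each client is served by a nearest facility of $O'$, and we write
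$$c_j^\star=\max\big(c(j,O),c(j,O')\big).$$

A site with $m_s>\omega$ is an *anchor*. An anchor $s$ is *regular* if it is hit and no facility of $G$ lies within $7u_s$ of it. Otherwise it is *irregular*. Let $G'$ consist of $G$ and the owners of the hit irregular anchors. By disjointness of the balls, $|G'|\le2|G|$, and there are at most $2H$ irregular anchors.

**Lemma 4.2.** *(a) $f(O')\le B-hW/4$, and $\sum_jd_jc_j^\star\le\mathtt{OPT}+O(\varepsilon T)\le2T$.*

*(b) $O'$ is the disjoint union of $G'$, the owners of the regular anchors, and a set $P\subseteq L$.*

*(c) A facility of $O'$ within $7u_s$ of an anchor $s$ belongs to $G$ or is the owner of $s$.*

*Proof:* No removal, together with its replacement, increases the opening cost. Each chosen member of $\mathcal R(\omega/2)$ saves at least $\omega/2$. This gives the first bound in (a).

Let $o$ be a removed facility, and let $s$ be its site from (4.1). If $s$ is hit, then $O'$ has a facility within $7u_o$ of $s$. If $s$ is missed, Lemma 4.1(b) gives a facility of $G$ within $1.25\cdot14u_o$ of $s$. In both cases $c(o,O')\le32u_o$. By Lemma 4.1(a), the clients of $o$ pay $O(\tau)$ more. At most $2h$ facilities are removed, which proves (a).

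A member of $O'\setminus G$ which is not an owner costs at most $\omega$. One which owns a site other than an anchor costs at most $2\omega$. Owners of anchors are never removed. These facts give (b). They also give (c), because all facilities within $7u_s$ of an anchor $s$ cost more than $\omega$, and the owners of other sites lie outside this ball. ∎

For an anchor $s$, let $Q_s$ be the set of facilities within $u_s$ of $s$. Let $I_s$ be the set of clients within $3u_s$ of $s$, and put
$$\mathtt{in}(s,i)=\sum_{j\in I_s}d_jc(i,j).$$
If $s$ is regular, Lemma 4.2(c) shows that $o(s)$ serves all of $I_s$. The clients within $u_s/20$ of any anchor $s$ have total demand at least $20\tau/u_s$. So every facility $i$ satisfies
$$c(s,i)\le\big(1+\mathtt{in}(s,i)/\tau\big)\,u_s/20.\tag{4.2}$$

Call $s$ *tight* if $\mathtt{in}(s,i)\le\delta T$ for some $i\in Q_s$. In this case, let $b_s$ be the least opening cost of such a facility.

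**Fact 4.1.** *For each tight irregular anchor $s$, some $o\in G'$ has $\mathtt{in}(s,o)\le1.5\sum_{j\in I_s}d_jc_j^\star+2.5\,\delta T$.*

*Proof:* Take $i\in Q_s$ with $\mathtt{in}(s,i)\le\delta T\le\tau$, and let $o$ be the member of $G'$ nearest to $i$. By (4.2), $c(s,i)\le u_s/10$.

If $s$ is hit, the facility of $O'$ nearest to $i$ is within $3u_s$ of $s$. It lies in $G'$ by Lemma 4.2(c), so $c(i,o)=c(i,O')$. If $s$ is missed, then $c(i,o)\le1.35\,c(s,O)$ and $c(i,O)\ge0.9\,c(s,O)$.

In both cases, $c(j,o)\le c(j,i)+1.5\,(c(j,i)+c_j^\star)$ for every client $j$. Sum this over $I_s$ with the demands. ∎

**Summary :** The algorithm knows $L$ and the anchors. The solution $O'$ consists of facilities from $L$, one facility at each regular anchor, and the constant-size set $G'$. The algorithm knows neither $G'$ nor which anchors are irregular.

### 4.2 Constructing the solution

We prove the following theorem.

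**Theorem 4.1.** *There is an algorithm with $(\log N)^{O(1)}\log(B+2)$ branches, each taking time $O(|\mathcal F||\mathcal D|\log^3N)$, one of which returns a set $\hat S$ with $f(\hat S)\le B$ and*
$$\sum_jd_j\min\big(c(j,\hat S),\mathtt{cap}(j)\big)\le2\kappa\cdot\mathtt{OPT}+O(\varepsilon T).$$

*Proof of Theorem 1.1:* Fix $\varepsilon$ so that the error term is at most $0.001T$. The bound is then less than $3T$. By Fact 2.1(b), the connection cost of $\hat S$ is at most $2.848\,\mathtt{OPT}+0.001T$. If $\mathtt{OPT}\ge1$, then $T<2\,\mathtt{OPT}$ and the ratio is at most 2.85. If $\mathtt{OPT}=0$, then $T=1$, and the cost is an integer less than 1. ∎

We now describe the remaining steps of the algorithm.

**(iv) Pruning the anchors :** We maintain a set $\mathcal A$ of anchors, initially all of them. The *outer* clients are $\mathcal D'=\mathcal D\setminus\bigcup_{s\in\mathcal A}I_s$. For $j\in\mathcal D'$, let $\ell(j)=c(j,L)$ and
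$$g(j)=\min\Big(\sigma\ell(j),\ \mathtt{cap}(j),\ \min_{s\in\mathcal A}\big(c(j,s)+u_s\big)\Big).$$
Fix one term attaining the minimum. If it comes from an anchor $s$, we say that $j$ *leans on* $s$. The *mass* of a set $J\subseteq\mathcal D'$ is $\sum_{j\in J}d_jg(j)$.

An anchor is *suspect* if it is not tight, or if the clients leaning on it have mass more than $\delta T$. While $\mathcal A$ contains an irregular suspect, we guess one, delete it from $\mathcal A$, and recompute these quantities. We also guess when to stop. There are at most $2H$ deletions, and the next fact shows that each guess has constantly many outcomes.

**Fact 4.2.** *At all times, the mass of $\mathcal D'$ is $O(HT)$, and there are $O(H/\delta)$ suspects.*

*Proof:* An outer client served by $P$ has $g(j)\le\sigma c_j^\star$. An outer client served by the owner of a regular anchor $s$ has $c(j,s)>3u_s$, and so
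$$g(j)\le c(j,s)+u_s\le2c(j,o(s))\le2c_j^\star.\tag{4.3}$$
By Fact 2.1(a), the clients served by $G'$ have mass at most $3T|G'|+4T$. This bounds the total mass, and hence the number of anchors with much mass leaning on them. At most $2/\delta$ regular anchors are not tight, since each makes $I_s$ pay more than $\delta T$ in $O'$. At most $2H$ anchors are irregular. ∎

From now on, "anchor" means a member of the final set $\mathcal A$. All irregular anchors are now tight. Assign each to a facility $o\in G'$ as in Fact 4.1. Let $Z_o^\star$ be the set assigned to $o$, and let $Z^\star=\bigcup_oZ_o^\star$.

Call an anchor *clean* if it is regular, is not suspect, and the clients served by its owner pay at most $\delta T$ in $O'$. All but $O(H/\delta)$ anchors are clean. A clean anchor satisfies
$$b_s\le f_{o(s)}.\tag{4.4}$$

**(v) Guessing leaders :** For each facility $i$, order $\mathcal D'$ in two ways: by $c(i,j)$, and by $c(i,j)+\ell(j)$. In each order, take the shortest prefix of mass at least $\delta T$, or all of $\mathcal D'$ if there is none.

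By Fact 4.2 and averaging, any collection of these prefixes has a client lying in an $\Omega(\delta/H)$ fraction of them. Choosing such clients greedily gives a list of $O((H/\delta)\log N)$ clients which meets every prefix.

We guess $|G'|$, and use the members of $G'$ as labels for the subsequent guesses. For each $o\in G'$, we guess members $k_o$ and $k_o'$ of the list which lie in the first and the second prefix of $o$ respectively. We also guess a radius $r_o$, either zero or a power of $1.5$, with $c(o,k_o)\le r_o\le1.5\,c(o,k_o)$. Let $Y$ contain a facility of $L$ nearest to each $k_o'$.

Call $j\in\mathcal D'$ *early for* $o$ if it precedes $k_o$ in the first order of $o$, or precedes $k_o'$ in the second. These clients have mass at most $2\delta T$. Every other outer client satisfies
$$c(j,k_o)+r_o\le3.5\,c(j,o),\qquad c(j,Y)\le c(j,o)+c(o,k_o')+\ell(k_o')\le2c(j,o)+\ell(j).\tag{4.5}$$
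If $\mathcal D'$ is empty, we omit the leaders and all conditions involving them.

**(vi) Choosing substitutes :** For $j\in\mathcal D'$ and $X\subseteq\mathcal F$, define
$$w_j=\min\Big(g(j),\ \min_{o\in G'}\big(c(j,k_o)+r_o\big)\Big),\qquad\Gamma(X)=\sum_{j\in\mathcal D'}d_j\big(w_j-c(j,X)\big)^+ .$$
The function $\Gamma$ is monotone, submodular and at most $O(HT)$, and $\Gamma(\emptyset)=0$.

Start with $X=Z=\emptyset$, and process each $o\in G'$ in turn. We guess the three integers
$$n_1=|Z_o^\star|,\qquad n_2=\sum_{s\in Z_o^\star}\Big\lceil\frac{\mathtt{in}(s,o)}{\delta T}\Big\rceil,\qquad n_3=\Big\lfloor\frac{\Gamma(X\cup\{o\})-\Gamma(X)}{\delta T}\Big\rfloor .$$
Each is bounded by a constant. In particular, $n_2\delta T=O(T)$ by Fact 4.1.

At the start of this round, exactly the anchors in $Z$ are *forbidden*. We find a facility $x$ and a set $Z'$ of $n_1$ tight, unforbidden anchors which minimize $f_x-\sum_{s\in Z'}b_s$ subject to
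$$c(x,k_o)\le r_o,\qquad\sum_{s\in Z'}\Big\lceil\frac{\mathtt{in}(s,x)}{\delta T}\Big\rceil\le n_2,\qquad\Gamma(X\cup\{x\})-\Gamma(X)\ge n_3\delta T .$$
For each $x$, this is a dynamic program over the anchors with a constant-size table. The total time is $O(|\mathcal F||\mathcal D|)$.

We then guess whether $Z'$ contains an anchor which is neither clean nor in $Z_o^\star$. If it does, we guess such an anchor, forbid it, and solve the problem again. This happens $O(H/\delta)$ times, with at most $2H+1$ outcomes each time. Otherwise we set $x_o=x$ and $Z_o=Z'$, and add them to $X$ and $Z$ respectively.

No anchor of $Z_o^\star$ is forbidden in this round, because an earlier round $o'$ takes only clean anchors and members of $Z_{o'}^\star$. So $(o,Z_o^\star)$ is always feasible. Summing over the rounds gives
$$f(X)-\sum_{s\in Z}b_s\le f(G')-\sum_{s\in Z^\star}b_s.\tag{4.6}$$
Moreover, $|Z|\le2H$, no member of $Z$ is suspect, and the members of $Z\setminus Z^\star$ are clean. By (4.2) and the bound on $n_2$,
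$$c(s,X)\le O(H)\,u_s\qquad\text{for all }s\in Z.\tag{4.7}$$

By submodularity, the increase of $\Gamma$ in round $o$ is at least the marginal value of $o$ with respect to the final $X$, minus $\delta T$. Summing gives $\Gamma(X)\ge\Gamma(G')-\Gamma(X)-2H\delta T$, that is,
$$\Gamma(X)\ge\tfrac12\Gamma(G')-H\delta T.\tag{4.8}$$

**(vii) Opening facilities at the other anchors :** We choose one facility $i_s\in Q_s$ for each $s\in\mathcal A\setminus Z$. For comparison, consider the choice which uses $o(s)$ if $s$ is regular, and the facility defining $b_s$ if $s$ is irregular. We guess its value of $\sum_s\mathtt{in}(s,i_s)$, rounded up to a multiple $t$ of $\varepsilon T$. Thus
$$t\le\sum_{s\text{ regular}}\ \sum_{j\in I_s}d_jc_j^\star+2H\delta T+\varepsilon T.\tag{4.9}$$

Round each $\mathtt{in}(s,i)$ up to a multiple of $\varepsilon T/|\mathcal A|$. By dynamic programming, find a choice $F$ of least opening cost whose rounded values sum to at most $t+\varepsilon T$. The table has $O(|\mathcal A|/\varepsilon)$ entries and the sets $Q_s$ are disjoint, so this takes time $O(|\mathcal F||\mathcal D|)$. The comparison choice is feasible. Using (4.4), we get
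$$f(F)\le\sum_{\substack{s\text{ regular}\\ s\notin Z}}f_{o(s)}+\sum_{s\in Z^\star\setminus Z}b_s\ \le\sum_{s\text{ regular}}f_{o(s)}+\sum_{s\in Z^\star}b_s-\sum_{s\in Z}b_s.\tag{4.10}$$

**(viii) Opening cheap facilities :** Define the Lipschitz penalty
$$\pi(j)=\min\Big(\mathtt{cap}(j),\ c(j,X\cup Y),\ \min_{s\in\mathcal A\setminus Z}\big(c(j,s)+u_s\big)\Big).$$
We apply Theorem 3.1 to $\mathcal D'$, $L$ and $\pi$, with budget $B'=B-f(X)-f(Y)-f(F)$. If it returns $S$, we output $\hat S=S\cup X\cup Y\cup F$.

For the analysis, let $P$ be as in Lemma 4.2, and let $P'$ contain a facility of $L$ nearest to each member of $G'$. Two claims remain.

**Claim 4.1.** $f(P)+KW(|P'|+1)\le B'$.

*Proof:* Add (4.6) and (4.10). The terms $b_s$ cancel, and Lemma 4.2 gives
$$f(X)+f(F)+f(P)\le f(O')\le B-4K(|G|+1)W.$$
The claim follows because $f(Y)\le2|G|W$ and $|P'|\le2|G|$. ∎

**Claim 4.2.** *Let $\Psi_j=\min\big(\sigma c(j,P),\frac\sigma2c(j,P'),\pi(j)\big)$. Then*
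$$\sum_{j\in\mathcal D'}d_j\Psi_j\le\sigma\sum_{j\in\mathcal D'}d_jc_j^\star+O(\varepsilon T).$$

*Proof:* Put $\bar\Psi_j=\max(\Psi_j,w_j)$. Since $\Psi_j\le c(j,X)$, we have $\Psi_j\le\bar\Psi_j-(w_j-c(j,X))^+$. By (4.8),
$$\sum_{j\in\mathcal D'}d_j\Psi_j\le\sum_{j\in\mathcal D'}d_j\Big(\bar\Psi_j-\tfrac12\big(w_j-c(j,G')\big)^+\Big)+H\delta T .$$
We bound the terms on the right.

First consider the clients which lean on some $s\in Z$, or are served by the owner of a regular $s\in Z$. By (4.7), they have $\bar\Psi_j\le O(H)(c(j,s)+u_s)$. For each $s\in Z$, the sum of $d_j(c(j,s)+u_s)$ over these clients is at most $3\delta T$. Indeed, the first kind contributes at most $\delta T$ because $s$ is not suspect. The second kind contributes at most $2\delta T$ by (4.3), because $s$ is then clean. The total for all these clients is $O(H^2\delta T)=O(\varepsilon T)$.

Every other outer client has $g(j)=\sigma\ell(j)$ or $\pi(j)\le g(j)$. Also, $\pi(j)\le c(j,x_o)\le c(j,k_o)+r_o$ for each $o\in G'$. Hence
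$$w_j=\sigma\ell(j)\qquad\text{or}\qquad\Psi_j\le\pi(j)\le w_j.\tag{4.11}$$
Let $o$ be the facility serving $j$ in $O'$, and let $e=c(j,o)\le c_j^\star$. There are four cases.

- *$o\in P$.* Then $\Psi_j\le\sigma e$ and $w_j\le\sigma\ell(j)\le\sigma e$.

- *$o$ owns a regular anchor $s\notin Z$.* Then $\bar\Psi_j\le c(j,s)+u_s\le2e$, by (4.3).

- *$o\in G'$ and $j$ is early for $o$.* Here $c(j,P')\le e+c(o,L)\le2e+\ell(j)$, so $\Psi_j\le\sigma e+\sigma\ell(j)/2$. By (4.11), $\bar\Psi_j\le\sigma e+w_j$. The terms $d_jw_j$ sum to at most $2\delta T$ for each $o$, and to $O(\varepsilon T)$ in all.

- *$o\in G'$ and $j$ is not early for $o$.* We show that $\bar\Psi_j-\frac12(w_j-e)^+\le\sigma e$. If $\Psi_j\le w_j$, then $\bar\Psi_j=w_j\le3.5e$ by (4.5), and the expression is at most $2.25e$. Otherwise $w_j=\sigma\ell(j)$ by (4.11), and (4.5) bounds the expression by
$$2e+\ell(j)-\tfrac12\big(\sigma\ell(j)-e\big)^+ .$$
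Since $\sigma>2$, this is largest at $\ell(j)=e/\sigma$. Its value there is $(2+1/\sigma)e$, which is at most $\sigma e$ because $\sigma>1+\sqrt2$.

Summing over the clients proves the claim. ∎

*Proof of Theorem 4.1:* By Claim 4.1, Theorem 3.1 applies, and so $f(\hat S)\le B$.

An outer client has $\min(c(j,\hat S),\mathtt{cap}(j))\le\min(c(j,S),\pi(j))$, because $F$ contains a facility within $u_s$ of each $s\in\mathcal A\setminus Z$. The minimum in Theorem 3.1 equals $\phi\Psi_j$, and $\phi\sigma=2\kappa$. By Claim 4.2, the outer clients contribute at most
$$2\kappa\sum_{j\in\mathcal D'}d_jc_j^\star+O(\varepsilon T).$$

For $s\in Z_o$, we send the clients of $I_s$ to $x_o$. By the constraint involving $n_2$ and Fact 4.1, all such clients together pay at most
$$1.5\sum_{s\in Z^\star}\sum_{j\in I_s}d_jc_j^\star+O(H\delta T).$$
For $s\notin Z$, we send the clients of $I_s$ to $i_s$. These pay at most $t+\varepsilon T$, which is bounded by (4.9).

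The three bounds charge disjoint sets of clients: the outer clients, the clients in $I_s$ for irregular $s$, and the clients in $I_s$ for regular $s$. Their sum is at most $2\kappa\sum_jd_jc_j^\star+O(\varepsilon T)$. Lemma 4.2(a) now gives the stated cost.

Finally, we count the branches. There are $O(\log N)$ choices for $T$ and $O(\log(B+2))$ choices for $\omega$. Step (v) has $O(\log^3N)$ choices for each of the at most $2H$ members of $G'$. The other guesses are constant in number, and each has constantly many outcomes. Within a branch, every step before (viii) takes time $O(|\mathcal F||\mathcal D|\log N)$, and step (viii) takes time $O(|\mathcal F||\mathcal D|\log^3N)$. ∎
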